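# A short proof of the misclassification bounds for PageRank Nibble on the sparse directed stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the misclassification bounds of Banerjee, Deka and Olvera-Cravioto for PageRank Nibble on the sparse directed stochastic block model (dSBM). The proof works directly on the finite graph. By counting pairs of walks, we bound the mean square distance between truncated PageRank and its mean field approximation. Neither local weak convergence nor distributional fixed-point equations are needed, and one of the original hypotheses can be dropped.

**Keywords:** PageRank Nibble · directed stochastic block model · mean field approximation · community detection.

## 1 Introduction

When some members of a community in a large network are known, one can look for the others by starting random walks at the known members, called seeds, and keeping the vertices that are visited often. The PageRank Nibble algorithm of Andersen, Chung and Lang [1] implements this idea through personalized PageRank. Stochastic block models are a natural setting in which to measure its errors.

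Much of the analysis of such methods compares PageRank with a mean field approximation, in which the random graph is replaced by its average. In [7], the authors study the landing probabilities of random walks on dense block models. In [2] and [9], personalized PageRank on undirected graphs is shown to be close to its mean field approximation when the average degrees grow faster than $\log n$, where $n$ is the number of vertices.

Banerjee, Deka and Olvera-Cravioto [3] obtained explicit error bounds for the directed model with bounded average degree. Their proof, the only one we know of, has three stages. They first sketch a coupling of the graph with a marked two-type Galton–Watson tree. They then apply the convergence theorem of [6] to describe the limiting PageRank through a system of distributional fixed-point equations. Finally, they solve two linear systems for the means and variances and apply Chebyshev's inequality.

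We keep the second moment strategy of [3], but replace the limit theory and the linear systems with two observations. First, PageRank creates no mass, so a lower bound on the mass that stays in the seeded community is enough to separate the two communities. Second, the rows of the transition matrix are independent. Apart from negligible configurations, two walks with a common endpoint therefore have correlated weights only if they share a final segment, and summing over that segment gives a geometric series.

The tools have precedents. Truncating the PageRank series is standard [6, 8]. Second moments of random walk distributions on sparse digraphs are estimated through collisions of two walks in [4, Section 4] and in [5]. Discarding configurations that are not trees is the usual counting step in the method of moments. No result from these papers is used in our proofs.

## 2 Main Results

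Fix $a>0$, $b\ge 0$ and $c,s\in(0,1)$. Split $V_n=\{1,\dots,n\}$ into communities $\mathcal C_1$ and $\mathcal C_2$ of size $n/2$, and fix a seed set $\mathcal S\subseteq\mathcal C_1$ of size $sn/2$. In the dSBM $G_n=(V_n,E_n)$, the ordered pairs $(u,v)$ are edges independently, with probability $a/n$ if $u$ and $v$ lie in the same community and $b/n$ otherwise. We take $n\ge\max\{a,b\}$ and allow loops; Remark 2 covers the model without them.

Let $Q_v=1(v\in\mathcal S)$, and write $D_u^+$ for the out-degree of $u$. The scale-free personalized PageRank $\mathbf R=(R_v)$ with damping factor $c$ is the solution of

$$R_v=c\sum_{u:(u,v)\in E_n}\frac{R_u}{D_u^+}+(1-c)Q_v,\qquad v\in V_n. \tag{1}$$

The algorithm of [3] estimates $\mathcal C_1$ by $\hat{\mathcal C}_1=\{v:R_v>5s/8\}$. The proportions of misclassified vertices in the two communities are

$$M_1=\frac2n\,|\mathcal C_1\setminus\hat{\mathcal C}_1|\qquad\text{and}\qquad M_2=\frac2n\,|\mathcal C_2\cap\hat{\mathcal C}_1|.$$

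Let $R^{(i)}$ be the PageRank of a uniform vertex of $\mathcal C_i$, chosen independently of the graph. Then $\mathbb E[M_1]=\mathbb P(R^{(1)}\le 5s/8)$ and $\mathbb E[M_2]=\mathbb P(R^{(2)}>5s/8)$.

**Theorem 1.** *Suppose that $1/2<c\le 1-8b/(a+b)$, and set*

$$\delta_1=\frac{256c^2}{(a+b)(1-c^2)}+\frac{64(1-c)(1-s)}{(1+c)s},$$

$$\delta_2=\frac{256c^2}{(a+b)(1-c^2)}\left(1+\frac{(1-c)(1-s)}{2(1+c)s}\right).$$

*Then, for $i=1,2$ and every $\epsilon>0$,*

$$\limsup_{n\to\infty}\mathbb E[M_i]\le\delta_i\qquad\text{and}\qquad\lim_{n\to\infty}\mathbb P(M_i>\delta_i+\epsilon)=0. \tag{2}$$

*In particular, if $\mathcal R^{(i)}$ is a weak limit of $R^{(i)}$, even along a subsequence, then*

$$\mathbb P\left(\mathcal R^{(1)}<\frac{5s}8\right)\le\delta_1\qquad\text{and}\qquad\mathbb P\left(\mathcal R^{(2)}>\frac{5s}8\right)\le\delta_2. \tag{3}$$

*Remark 1.* The bounds (3) are the main theorem of [3] (Theorem 2 there). Its hypothesis $8b/(a+b)<1/2$ says that the range of $c$ is nonempty. Its further hypothesis $e^{-(a+b)/2}<b/(4a)$ is not needed here. The variables $\mathcal R^{(i)}$ in [3] are the weak limits of the $R^{(i)}$. Since (3) holds for every subsequential limit, we use neither the convergence nor the description of the limits given in [3, Theorem 1].

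We also recover Corollary 1 of [3].

**Corollary 1.** *Under the hypothesis of Theorem 1, for every $\epsilon>0$,*

$$\lim_{n\to\infty}\mathbb P\left(|\mathcal C_1\triangle\hat{\mathcal C}_1|>\frac{(\delta_1+\delta_2+\epsilon)n}2\right)=0.$$

*Proof.* Write $|\mathcal C_1\triangle\hat{\mathcal C}_1|=(M_1+M_2)n/2$ and apply (2) with $\epsilon/2$. ∎

## 3 Proofs

Set

$$A=\frac{4c^2}{(a+b)(1-c^2)},\qquad B=\frac{(1-c)(1-s)}{(1+c)s},$$

so that $\delta_1=64(A+B)$ and $\delta_2=64A(1+B/2)$. If $A>1/64$, both bounds exceed one and there is nothing to prove. We therefore assume $A\le1/64$. The hypothesis on $c$ also gives $b<a$.

Let $W_{uv}=c/D_u^+$ if $(u,v)\in E_n$, and $W_{uv}=0$ otherwise. The rows of $W$ are independent and each has sum at most $c$. In terms of row vectors, (1) gives $\mathbf R=(1-c)\sum_{j\ge0}\mathbf QW^j$. Fix an integer $k$ with $c^k\le1/50$, put $\overline W=\mathbb E[W]$, and define the truncated PageRank and its mean field approximation by

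$$\mathbf X=(1-c)\sum_{j=0}^{k-1}\mathbf QW^j,\qquad \mathbf m=(1-c)\sum_{j=0}^{k-1}\mathbf Q\overline W^{\,j}.$$

By nonnegativity and the bound on the row sums,

$$X_v\le R_v\qquad\text{and}\qquad\frac2n\sum_v(R_v-X_v)\le c^ks. \tag{4}$$

We write $\|\mathbf x\|^2=\frac2n\sum_{v\in V_n}x_v^2$, and $d=(a+b)/2$ for the mean out-degree. Constants in $O(\cdot)$ may depend on $a,b,c,s,k$, but not on $n$. The first lemma locates $\mathbf m$, and the second compares $\mathbf X$ with $\mathbf m$.

**Lemma 1.** *Let $r_i$ be the average of $\mathbf m$ over $\mathcal C_i$. Then $r_1\ge5s/6$, and $m_v=r_2\le s/6$ for all $v\in\mathcal C_2$. Moreover,*

$$\frac2n\sum_{v\in\mathcal C_1}(m_v-r_1)^2\le s^2B\qquad\text{and}\qquad\|\mathbf m\|^2\le s^2(1+B).$$

*Proof.* Given that $(u,v)\in E_n$, the mean of $D_u^+$ is at most $1+d$. Jensen's inequality therefore gives, for $u\in\mathcal C_1$,

$$\sum_{v\in\mathcal C_1}\overline W_{uv}\ge\frac n2\cdot\frac an\cdot\frac c{1+d}=\frac{ca}{a+b+2}=:\theta.$$

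We have $b/(a+b)\le(1-c)/8$ by hypothesis, and $2/(a+b)=A(1-c^2)/(2c^2)\le3A(1-c)$ because $c>1/2$. Hence

$$1-\theta\le1-c+\frac{b+2}{a+b}\le\left(1+\frac18+\frac3{64}\right)(1-c)=\frac{75}{64}(1-c).$$

Counting only the mass that never leaves $\mathcal C_1$, and using $\theta^k\le c^k\le1/50$, we obtain

$$r_1\ge(1-c)s\,\frac{1-\theta^k}{1-\theta}\ge\frac{64}{75}\cdot\frac{49}{50}\,s>\frac{5s}6.$$

The row sums of $\overline W$ are at most $c$, so $r_1+r_2\le s$, and thus $r_2\le s/6$.

By symmetry, $\overline W_{uv}$ depends only on the communities of $u$ and $v$. So $\mathbf m-(1-c)\mathbf Q$ is constant on each community, that is,

$$m_v=r_1+(1-c)(Q_v-s)\ \text{ on }\mathcal C_1,\qquad m_v=r_2\ \text{ on }\mathcal C_2. \tag{5}$$

The average of $(m_v-r_1)^2$ over $\mathcal C_1$ is then $(1-c)^2s(1-s)=(1-c^2)s^2B\le s^2B$. Consequently $\|\mathbf m\|^2\le r_1^2+r_2^2+s^2B\le s^2(1+B)$. ∎

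**Lemma 2.** *We have*

$$\mathbb E\|\mathbf X-\mathbf m\|^2\le A\|\mathbf m\|^2+O(1/n)\qquad\text{and}\qquad\operatorname{Var}\left(\|\mathbf X-\mathbf m\|^2\right)=O(1/n).$$

*Proof.* Call any finite sequence of vertices $\gamma=(v_0,\dots,v_j)$ a walk. Its edges are the ordered pairs $(v_{t-1},v_t)$, whether or not they belong to $E_n$. Put

$$W(\gamma)=\prod_{t=1}^jW_{v_{t-1}v_t},\qquad\overline W(\gamma)=\prod_{t=1}^j\overline W_{v_{t-1}v_t},\qquad\Delta(\gamma)=W(\gamma)-\overline W(\gamma).$$

Let $\Gamma_v$ be the set of walks from $\mathcal S$ to $v$ with fewer than $k$ steps. Then $m_v=(1-c)\sum_{\gamma\in\Gamma_v}\overline W(\gamma)$, and likewise for $X_v$ with $W$. Thus

$$\|\mathbf X-\mathbf m\|^2=\frac{2(1-c)^2}n\sum_v\sum_{\gamma,\gamma'\in\Gamma_v}\Delta(\gamma)\Delta(\gamma'). \tag{6}$$

Suppose that $\ell\le4$ such walks together use $x$ distinct vertices and $e$ distinct directed edges. For each of the boundedly many values of $x$, there are $O(n^x)$ choices of the walks. Also,

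$$\mathbb E\,|\Delta(\gamma_1)\cdots\Delta(\gamma_\ell)|\le2^\ell(a/n)^e. \tag{7}$$

To see this, bound $|\Delta(\gamma_i)|$ by $W(\gamma_i)+\overline W(\gamma_i)$ and expand the product. Since $W_{uv}\le1((u,v)\in E_n)$ and $\overline W_{uv}\le a/n\le1$, each distinct edge contributes a factor of at most $a/n$ to the expectation of each term.

Now take expectations in (6). The union of $\gamma$ and $\gamma'$ is connected, so $e\ge x-1$. By (7), the pairs with $e\ge x$ contribute $O(1/n)$ in total.

If $e=x-1$, the union is a tree, with no loops or antiparallel edges, so neither walk repeats a vertex. Let $u$ be the first vertex of $\gamma$ that lies on $\gamma'$. From $u$ onward, both walks follow the unique path $\beta$ to $v$ in the tree. Hence $\gamma=\alpha\beta$ and $\gamma'=\alpha'\beta$, where $\alpha,\alpha'\in\Gamma_u$ and any two of $\alpha,\alpha',\beta$ share only the vertex $u$. The edges of these three paths all start at different vertices, so their weights are independent. It follows that

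$$\mathbb E[\Delta(\gamma)\Delta(\gamma')]=\overline W(\alpha)\,\overline W(\alpha')\operatorname{Var}(W(\beta)).$$

This vanishes if $\beta$ has no steps. For $j\ge1$, independence of the rows shows that the sum of $\mathbb E[W(\beta)^2]$ over all self-avoiding $j$-step walks from $u$ is at most $g^j$, where

$$g=\sum_w\mathbb E[W_{uw}^2]=c^2\,\mathbb E\left[\frac1{D_u^+};\,D_u^+\ge1\right]\le c^2$$

does not depend on $u$. All these terms are nonnegative, so we get an upper bound by summing over $\alpha$, $\alpha'$ and $\beta$ separately:

$$\mathbb E\|\mathbf X-\mathbf m\|^2\le\frac2n\sum_um_u^2\sum_{j\ge1}g^j+O(1/n)=\frac g{1-g}\|\mathbf m\|^2+O(1/n).$$

Since $D_u^+$ is a sum of independent Bernoulli variables with total mean $d$,

$$g\le2c^2\,\mathbb E\left[\frac1{1+D_u^+}\right]=2c^2\int_0^1\mathbb E\big[t^{D_u^+}\big]\,\mathrm dt\le2c^2\int_0^1\exp(-d(1-t))\,\mathrm dt\le\frac{4c^2}{a+b}.$$

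Together with $g\le c^2$, this gives $g/(1-g)\le A$ and proves the first assertion.

For the second, two terms of (6) are independent if their pairs of walks have no vertex in common, since they then involve different rows of $W$. Otherwise the union of the four walks is connected, so $e\ge x-1$. Applying (7) to the four walks and to each pair shows that the covariance of the two terms is $O(n^{-e})$. The covariances therefore sum to $O(n)$, and the variance of (6) is $O(1/n)$. ∎

It remains to count the misclassified vertices.

*Proof of Theorem 1.* Let $Z=\|\mathbf X-\mathbf m\|^2/s^2$. If $v\in\mathcal C_1$ and $R_v\le5s/8$, then $r_1-X_v\ge5s/24$, and so

$$(5s/24)^2\le2(X_v-m_v)^2+2(m_v-r_1)^2.$$

If $v\in\mathcal C_2$ and $R_v>5s/8=s/6+s/3+s/8$, then either $X_v-m_v>s/3$ or $R_v-X_v>s/8$. Summing over the misclassified vertices, and using Lemma 1, (4) and $2(24/5)^2<47$, we get

$$M_1\le47(Z+B),\qquad M_2\le9Z+8c^k. \tag{8}$$

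Put $z=A(1+B)$. The two lemmas give $\limsup_n\mathbb E[Z]\le z$ and, by Chebyshev's inequality, $\mathbb P(Z>z+\eta)\to0$ for every $\eta>0$. Since $A\le1/64$,

$$47(z+B)\le48(A+B)\le\delta_1\qquad\text{and}\qquad9z\le\delta_2.$$

As $k$ can be arbitrarily large, (8) yields both statements in (2). Finally, the sets $(-\infty,5s/8)$ and $(5s/8,\infty)$ are open, so (3) follows from the first statement in (2) and the portmanteau theorem. ∎

*Remark 2.* If loops are forbidden, the mean out-degree becomes $d-a/n$, and $\overline W$ is a block-constant matrix, with entries at most $a/n$, whose diagonal has been set to zero. The entries of $\mathbf m$ remain bounded, so $\theta$, the bound on $g$ and the formulas (5) change by $O(1/n)$, uniformly in $v$. These errors vanish in the limit, and Theorem 1 holds unchanged.

## 4 Remarks and conclusions

The bounds (3) require only Lemma 1 and the first assertion of Lemma 2. The variance estimate serves only for the statements that hold with high probability. The parameter $g$ is the finite-graph counterpart of $g_2$ in [3, Lemma 2], where the same two upper bounds for it appear. Our argument does not identify the limiting distribution of PageRank, which is a separate result of [3].

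In the nontrivial range $A\le1/64$, the proof gives the smaller bounds $48(A+B)$ and $9A(1+B)$ in place of $\delta_1$ and $\delta_2$. Lemma 1 and (5) also show that $m_v\ge(c-1/6)s$ on all of $\mathcal C_1$. If in addition $c>19/24$, which includes the customary value $c=0.85$, then $M_1\le Z/(c-19/24)^2$, and hence

$$\limsup_{n\to\infty}\mathbb E[M_1]\le\frac{A(1+B)}{(c-19/24)^2}.$$

Unlike $\delta_1$, this bound tends to zero as $a+b\to\infty$ with $c$ and $s$ fixed.
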